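\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LM}{p_{\rm LM}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{From $k$-NN gating to minimax fusion in RAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a language model should be combined with $k$ retrieved labels from a vocabulary of size $C$. The oracle gate of Biau and Boyer can be learned from these labels alone, but even this gate may hallucinate with constant probability. We therefore compete with an oracle allowed any combination that is nondecreasing in both sources. Up to logarithmic factors, the minimax cross-entropy regret is $\min\{C/k,\,C^{1/4}k^{-3/4},\,k^{-4/7}\}$ plus the query-memory mismatch. Nothing is assumed about the language model or the label distribution.
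\end{abstract}

\section{Introduction}
A retrieval-augmented generation (RAG) system holds two opinions on each query: that of a language model (LM), and that of the items retrieved from a memory \citep{lewis}. Nearest-neighbor LMs average the two \citep{khandelwal}. \citet{bb} cast this as a statistical problem and characterize the best averaging weight, or \emph{gate}, at each query. Their gate is an oracle, since it depends on the true label distribution. Their asymptotic analysis fixes the vocabulary size $C$ and lets the number $k$ of neighbors grow, so that the retriever ends up knowing this distribution. In language modeling, however, $C$ is typically far larger than $k$, and $k$ labels cannot determine it. What is the best use of the two opinions in this regime, and how closely can data approach it?

We first show that the oracle gate can be learned with regret $1/k$, up to logarithms and mismatch. But a single weight per query is too coarse: the best gate can put a quarter of its mass on impossible labels when the LM and the neighbors together suffice to avoid them. We therefore keep only one requirement. \emph{If the LM and the retriever both rank a label at least as high as another, so does the output.} The corresponding oracle knows the truth, sees the neighbors, and picks the best distribution with this property. Our main result, Theorem~\ref{thm:main}, identifies the minimax regret against it, up to logarithms and mismatch, as
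\begin{equation}\label{eq:rate}
\Psi(k,C)=\min\Big\{\frac Ck,\ \frac{C^{1/4}}{k^{3/4}},\ \frac1{k^{4/7}}\Big\}.
\end{equation}
The predictor solves two convex programs of polynomial size and holds out no data. The lower bound has no logarithmic loss.

The closest theory is competitive distribution estimation, in which there is no LM. Up to logarithms, the regret there is $\min\{C/k,k^{-1/2}\}$ against the best function of the counts \citep{ajos,os}. It is $\min\{C/k,k^{-2/3}\}$ against an oracle that knows the truth up to relabeling \citep[under Poisson sampling]{han}. Neither oracle can distinguish two unretrieved labels, which is the main service an LM provides. Side information has been studied under squared loss, by \citet{iw} for Gaussian means and by \citet{bt} for distributions that lie near a given guess or split into two known blocks. Monotonicity in the counts is a familiar constraint in empirical Bayes \citep{vh,jana}. On the practical side, \citet{jm} tune mixture weights by deletion, and \citet{cg} apply Good--Turing estimation within bins of a second predictor. To our knowledge, the regret against monotone fusion has not been determined before.

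\section{Model setup}
We use the model of \citet{bb}. The label set is $\mathscr Y=\{1,\ldots,C\}$ with $C\geqslant2$. The memory consists of i.i.d.\ pairs $(U_i,V_i)\in\mathbb R^d\times\mathscr Y$, $1\leqslant i\leqslant n$, with marginal $Q_U$ and conditional law $q_{V|U}$. A query $x$ is fixed. We write $p=p_{Y|X}(\cdot\mid x)$ for its true label distribution and $\LM=\LM(\cdot\mid x)$ for the output of the frozen LM.

\head{Retriever and mismatch.}
Let $2\leqslant k<n$, and break distance ties with independent uniform marks. Denote by $N_y$ the number of the $k$ nearest neighbors of $x$ that carry label $y$. The retriever is $\hat r^{(k)}=N/k$. Given the distance $R_{k+1}(x)$ and the mark of the next neighbor, the $k$ retrieved pairs, listed in random order, are i.i.d.\ from the memory law conditioned on preceding that neighbor. Conditionally, therefore,
\[
N\sim\mathrm{Multinomial}(k,\bar p),
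\]
where $\bar p$ is an average of $q_{V|U}(\cdot\mid u)$ over $\|u-x\|\leqslant R_{k+1}(x)$. Geometry and distribution shift enter our bounds only through
\[
\varepsilon(x)=\sum_{y\in\mathscr Y}\big(\sqrt{p_y}-\sqrt{\bar p_y}\big)^2 .
\]
None of our procedures needs to know this quantity.

\head{Gates.}
The cross-entropy of a distribution $g$ is $\ell(g)=-\sum_yp_y\log g_y$. A gate $\lambda\in[0,1]$ produces $p_\lambda=(1-\lambda)\LM+\lambda\hat r^{(k)}$ and has cost
\[
J(\lambda)=\ell(p_\lambda)+\zeta\lambda\,(1-w_{\rm fact}(x)),
\]
where $\zeta\geqslant0$ and $w_{\rm fact}(x)\in[0,1]$ is an observed trust weight. The hard and soft oracle gates of \citet{bb} minimize $J$ over $\{0,1\}$ and $[0,1]$, respectively.

\head{Monotone fusion.}
Write $y\preceq y'$ when $\LM(y)\leqslant\LM(y')$ and $N_y\leqslant N_{y'}$. A vector $v\in\mathbb R^C$ is \emph{monotone} if $y\preceq y'$ implies $v_y\leqslant v_{y'}$. Let $\mathscr G$ be the random set of monotone probability vectors. It contains every $p_\lambda$, and every normalized product $\LM^{\,\alpha}(N+\beta)^\gamma$ with positive parameters. It is stable under mixing, temperature scaling, and truncation of small probabilities. The regret of a predictor $\hat p$ is
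\[
\mathrm{Reg}(\hat p)=\ell(\hat p)-\min_{g\in\mathscr G}\ell(g).
\]
Like the oracle gate, the minimizer depends on both $p$ and the realized memory. Some restriction on the fusion rule is unavoidable: when the LM probabilities are distinct, an arbitrary function of $(\LM(y),N_y)$ can equal $p_y$ itself.

Throughout, $a,a_0,a_1,c$ are positive universal constants. For $\delta\in(0,1)$ we set $L=\lceil a_0\log(kC/\delta)\rceil$, with $a_0$ large.

\section{Per-query gating without an oracle}\label{sec:gate}
Replacing $p$ by $\hat r^{(k)}$ in $\ell$ would let the retriever grade itself. We build instead a surrogate for $\bar p$ that behaves, on a prescribed family of tests, like a second sample of size $k$.

\head{A smoothed Good--Turing score.}
A \emph{scale} is a power of two $T$ with $1\leqslant T\leqslant k+1$. Its block of counts is $B_T=\{T-1,\ldots,2T-2\}$. A \emph{test} is a nonrandom array $f=(f_y(s))_{y\in\mathscr Y,s\in\mathbb Z}$ that satisfies $|f|\leqslant L$ and vanishes for $s\notin\bigcup_TB_T$. For $z\in\mathbb R^C$, put $\ip zf=\sum_yz_yf_y(N_y)$. The same bracket denotes the usual inner product of two vectors.

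Let $\iota$ be the unit mass at $0\in\mathbb Z$. If $T<L^4$, set $w_T=1$ and $K_T=\iota$. Otherwise, let $w_T$ be the largest power of two not exceeding $\sqrt{T/L}$, and set
\[
h=\lfloor w_T/L\rfloor,\qquad \Phi(s)=h^{-2}(h-|s|)_+,\qquad K_T=\iota-(\iota-\Phi)^{*L}.
\]
With $D_T(s)=K_T(s-1)-K_T(s)$, the score of a test is
\[
S(f)=\sum_yN_y\Big[f_y(N_y)+\sum_T\big(D_T*(f_y\mathbf 1_{B_T})\big)(N_y)\Big].
\]
If every $K_T$ were $\iota$, this would be $\sum_yN_yf_y(N_y-1)$, the estimate of $\ip{k\bar p}f$ due to \citet{good} and \citet{robbins}. For irregular tests at scale $T$, the variance of that estimate can be too large by a factor $T$. Smoothing across counts removes this factor, as in \citet{ajos}. Our kernel iterates the twicing construction of \citet{sm}.

\head{The surrogate.}
Given a family $\mathscr F$ of tests, let $\mathscr F'$ consist of the truncations
\[
f^{[j]}_y(s)=2^{-j}f_y(s)\,\mathbf 1_{\{(s+1)f_y(s)^2\leqslant4^j\}},\qquad0\leqslant j\leqslant L,
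\]
of all $f\in\mathscr F$, together with the same truncations of $f^2/L$. Consider the vectors $z\in\mathbb R_+^C$ such that
\begin{equation}\label{eq:feas}
\begin{gathered}
\sum_yz_y=k,\qquad \max_y\big|\sqrt{z_y}-\sqrt{N_y}\big|\leqslant\sqrt L,\\
\big(S(f)-\ip zf\big)^2\leqslant L^{a_1}\big(1+\ip z{f^2}\big)\quad\text{for all }f\in\mathscr F'.
\end{gathered}
\end{equation}
They form a compact convex set, in the spirit of the multiresolution regions of \citet{dk}. The \emph{surrogate} $z$ is its point of least Euclidean norm, or $N$ if the set is empty.

\begin{proposition}[Accuracy of the surrogate]\label{prop:sur}
Let $|\mathscr F|\leqslant(kC)^8$ and $\theta=k\bar p$. With probability at least $1-\delta/2$, the vector $\theta$ satisfies~\eqref{eq:feas} and, for all $f\in\mathscr F$,
\[
|\ip{\theta-z}f|\leqslant L^a\sqrt{1+\ip z{f^2}},\qquad \ip\theta{f^2}\leqslant L^a\big(1+\ip z{f^2}\big).
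\]
\end{proposition}

\head{A data-driven gate.}
Let $I_k=[\frac1{2k},1-\frac1{2k}]$. Take for $\mathscr F$ the tests
\[
f_y(s)=\log\frac{(1-\lambda)k\LM(y)+\lambda s}{(1-\lambda')k\LM(y)+\lambda's},\qquad s\in\textstyle\bigcup_TB_T,
\]
where $\lambda,\lambda'$ run over a grid of $I_k$ of mesh $k^{-3}$, and $\log(0/0)=0$. Let $\hat\lambda$ minimize over $I_k$ the cost $J$ with $z/k$ in place of $p$, omitting the labels for which $\LM(y)=N_y=0$.

\begin{theorem}[Learning the oracle gate]\label{thm:gate}
With probability at least $1-\delta$,
\[
J(\hat\lambda)\leqslant\min_{\lambda\in[0,1]}J(\lambda)+L^a\Big(\frac1k+\varepsilon(x)\Big)+\frac\zeta k .
\]
Conversely, let $\zeta=0$ and $\varepsilon_0\in[0,1]$. Every gate computed from the LM and the $k$ retrieved pairs has expected excess cost at least $c\,(1/k+\varepsilon_0)$ in some model with $\varepsilon(x)\leqslant\varepsilon_0$.
\end{theorem}

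The vocabulary thus enters only through $\log C$. One can learn how much to trust retrieval long before one can learn $p$.

\section{Hallucination and monotone fusion}
\subsection{What a gate cannot do}
An LM may be exact on one part of the vocabulary and wrong on another. A gate cannot keep the first part without also keeping the second. To see this, take $C=3k^2$ and $\bar p=p$. On $k^2$ \emph{common} labels, let $p=\LM=1/(2k^2)$. On the other $2k^2$ labels, let $\LM=1/(4k^2)$. One of these, say $y_0$, is a fact unknown to the LM and has $p_{y_0}=1/2$. The rest are impossible under $p$.

\begin{proposition}[The best gate hallucinates]\label{prop:hall}
In this example, as $k\to\infty$,
\[
\min_\lambda\ell(p_\lambda)-\ell(p)\stackrel{\mathbb P}{\longrightarrow}\log2,
\]
and the mass that the minimizing mixture gives to impossible labels tends in probability to $1/4$. On the other hand, $\mathbb P(p\in\mathscr G)\to1$.
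\end{proposition}

Any distribution $g$ gives impossible labels a mass of at most $\ell(g)-\ell(p)$. A predictor with vanishing regret against $\mathscr G$ therefore removes both defects.

\subsection{Minimax analysis of the regret}
An \emph{LM interval} is a set $I=\{y:t\leqslant\LM(y)\leqslant t'\}$. Take for $\mathscr F$ the tests $\mathbf 1_{\{y\in I,\,s\in Q\}}$, where $I$ is an LM interval and $Q\subset\bigcup_TB_T$ is an integer interval. With $z$ the resulting surrogate, define
\begin{equation}\label{eq:phat}
\hat p=\arg\max_{g\in\mathscr G}\ \sum_y\Big(z_y+\frac1C\Big)\log g_y .
\end{equation}
This is an isotonic regression of the surrogate. It uses the LM only through the way it ranks the labels.

Let $\mathscr R(k,C,\varepsilon_0)$ be the minimax expected regret. The infimum runs over all predictors, monotone or not, computed from the LM and the $k$ retrieved pairs. The supremum runs over all LMs and all laws for which $\varepsilon(x)\leqslant\varepsilon_0$ almost surely.

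\begin{theorem}[Minimax regret of fusion]\label{thm:main}
Let $k,C\geqslant2$, and let $\Psi$ be given by~\eqref{eq:rate}. For every LM, every $p$ and every memory law, the predictor~\eqref{eq:phat} satisfies, with probability at least $1-\delta$,
\[
\mathrm{Reg}(\hat p)\leqslant L^a\big(\Psi(k,C)+\varepsilon(x)\big).
\]
Moreover, for all $\varepsilon_0\in[0,1]$,
\[
c\,\big(\Psi(k,C)+\varepsilon_0\big)\leqslant\mathscr R(k,C,\varepsilon_0)\leqslant\log^a(kC)\,\big(\Psi(k,C)+\varepsilon_0\big).
\]
\end{theorem}

\head{Three vocabulary regimes.}
Each term of~\eqref{eq:rate} is the smallest on a polynomial range of $C$.

\medskip\noindent\emph{(i) Small vocabularies.} For $C\leqslant k^{1/3}$, the rate is $C/k$. Matching the oracle is as hard as estimating $p$.

\medskip\noindent\emph{(ii) Intermediate vocabularies.} For $k^{1/3}\leqslant C\leqslant k^{5/7}$, the rate is $C^{1/4}k^{-3/4}$. It is polynomially smaller than $C/k$ and polynomially larger than the rate $k^{-2/3}$ of \citet{han}, except near the left endpoint.

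\medskip\noindent\emph{(iii) Large vocabularies.} For $C\geqslant k^{5/7}$, the rate saturates at $k^{-4/7}$. In the absence of mismatch, the regret vanishes whenever $\log C=k^{o(1)}$.

\head{Origin of the exponent.}
The following count is only a guide to the proof. At most $k/T$ labels have about $T$ votes. Counts fluctuate by $\sqrt T$, so these labels form $\sqrt T$ groups of size $m=k/T^{3/2}$ within which the votes are inconclusive. Each group is a bivariate isotonic problem, whose total cost is $m^{1/2}$ by analogy with \citet{cgs}. But a group contains only $\sqrt T$ distinct counts. It is thus also a union of $\sqrt T$ univariate problems, of total cost $(Tm)^{1/3}$. Summing over groups gives $\min\{k^{1/2}T^{-1/4},(kT)^{1/3}\}$ for $k$ times the regret. This peaks at $T=k^{2/7}$, where it equals $k^{3/7}$.

\section{Aligned and misaligned memories}
The hybrid model of \citet{bb} allows queries outside the memory support, and corrupts the memory labels according to
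\[
q_{V|U}(\cdot\mid u)=(1-\rho(u))\,p_{Y|X}(\cdot\mid u)+\rho(u)\,s(\cdot\mid u),
\]
where $s(\cdot\mid u)$ is an arbitrary distribution.

\begin{corollary}[Geometric and semantic shift]\label{cor:shift}
Assume that $\rho\leqslant\rho_0$ and that $\|p_{Y|X}(\cdot\mid u)-p\|_1\leqslant\Lambda\|u-x\|$ for all $u$. Then, with probability at least $1-\delta$,
\[
\mathrm{Reg}(\hat p)\leqslant L^a\big(\Psi(k,C)+\Lambda R_{k+1}(x)+\rho_0\big).
\]
If the Lipschitz condition holds instead for $\|\sqrt{p_{Y|X}(\cdot\mid u)}-\sqrt p\|_2$, the middle term is replaced by $\Lambda^2R_{k+1}(x)^2$.
\end{corollary}

When $k/n\to0$, the radius $R_{k+1}(x)$ tends almost surely to the distance from $x$ to the support of $Q_U$ \citep[Lemma~2.2]{bd}. For an aligned memory and a query in its support, the two shift terms therefore disappear.

\head{Scope.}
We have not determined the optimal logarithmic factors, and the constants in~\eqref{eq:feas} are not tuned for practice. The lower bounds concern systems that read only the $k$ retrieved pairs. Retrievers that weight neighbors by distance are not covered.

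\begin{thebibliography}{99}
\bibitem[Acharya et~al.(2013)]{ajos} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh. Optimal probability estimation with applications to prediction and classification. In \emph{COLT}, 2013.
\bibitem[Balasundaram and Thangaraj(2026)]{bt} H.~Balasundaram and A.~Thangaraj. Distribution estimation with side information. \emph{arXiv:2601.08535}, 2026.
\bibitem[Biau and Boyer(2026)]{bb} G.~Biau and C.~Boyer. A note on $k$-NN gating in RAG. \emph{arXiv:2601.13744}, 2026.
\bibitem[Biau and Devroye(2015)]{bd} G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.
\bibitem[Chatterjee et~al.(2018)]{cgs} S.~Chatterjee, A.~Guntuboyina, and B.~Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24, 2018.
\bibitem[Church and Gale(1991)]{cg} K.~W. Church and W.~A. Gale. A comparison of the enhanced Good--Turing and deleted estimation methods for estimating probabilities of English bigrams. \emph{Computer Speech and Language}, 5, 1991.
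\bibitem[Davies and Kovac(2001)]{dk} P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{The Annals of Statistics}, 29, 2001.
\bibitem[Good(1953)]{good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.
\bibitem[Han et~al.(2025)]{han} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu. Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation. \emph{arXiv:2509.07355}, 2025.
\bibitem[Ignatiadis and Wager(2019)]{iw} N.~Ignatiadis and S.~Wager. Covariate-powered empirical Bayes estimation. In \emph{NeurIPS}, 2019.
\bibitem[Jana et~al.(2023)]{jana} S.~Jana, Y.~Polyanskiy, A.~Teh, and Y.~Wu. Empirical Bayes via ERM and Rademacher complexities: The Poisson model. \emph{arXiv:2307.02070}, 2023.
\bibitem[Jelinek and Mercer(1980)]{jm} F.~Jelinek and R.~L. Mercer. Interpolated estimation of Markov source parameters from sparse data. In \emph{Pattern Recognition in Practice}, 1980.
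\bibitem[Khandelwal et~al.(2020)]{khandelwal} U.~Khandelwal, O.~Levy, D.~Jurafsky, L.~Zettlemoyer, and M.~Lewis. Generalization through memorization: Nearest neighbor language models. In \emph{ICLR}, 2020.
\bibitem[Lewis et~al.(2020)]{lewis} P.~Lewis, E.~Perez, A.~Piktus, F.~Petroni, et~al. Retrieval-augmented generation for knowledge-intensive NLP tasks. In \emph{NeurIPS}, 2020.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Orlitsky and Suresh(2015)]{os} A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: Why is Good--Turing good. In \emph{NeurIPS}, 2015.
\bibitem[Robbins(1956)]{robbins} H.~Robbins. An empirical Bayes approach to statistics. In \emph{Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.
\bibitem[Stuetzle and Mittal(1979)]{sm} W.~Stuetzle and Y.~Mittal. Some comments on the asymptotic behavior of robust smoothers. In \emph{Smoothing Techniques for Curve Estimation}. Springer, 1979.
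\bibitem[van Houwelingen(1977)]{vh} J.~C. van Houwelingen. Monotonizing empirical Bayes estimators for a class of discrete distributions with monotone likelihood ratio. \emph{Statistica Neerlandica}, 31, 1977.
\end{thebibliography}

\appendix
\section{Proofs}
We write $X\lesssim Y$ if $X$ is at most a universal constant times $Y$, and $X\asymp Y$ if this holds in both directions. We write $X\lessapprox Y$ if $X\leqslant L^{O(1)}Y$ with a universal exponent. All upper bounds are proved conditionally on the distance and mark of the $(k+1)$-th neighbor. Thus $\theta=k\bar p$ and $\varepsilon=\varepsilon(x)$ are fixed. We put $\xi=\theta-z$, and $\xi(E)=\sum_{y\in E}\xi_y$ for a set $E$ of labels; $z(E)$ is defined likewise.

Two elementary inequalities are used repeatedly. Since $e^t-1-t\geqslant t^2/(2+|t|)$,
\begin{equation}\label{eq:curv}
t\leqslant e^t-1-t^2/L\qquad\text{for }|t|\leqslant L-2.
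\end{equation}
Since $p-\bar p=(\sqrt p-\sqrt{\bar p})^2+2\sqrt{\bar p}\,(\sqrt p-\sqrt{\bar p})$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\ip{kp-\theta}f\leqslant Lk\varepsilon+2\sqrt{k\varepsilon\,\ip\theta{f^2}}\qquad\text{for }|f|\leqslant L.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sur}}
We first let the $N_y$ be independent Poisson variables with means $\theta_y$. The multinomial law is recovered by conditioning on $\sum_yN_y=k$. This multiplies the probability of any event by at most $e\sqrt k$.

Let $P_t$ be the Poisson mass function with mean $t$. Call a count $s$ \emph{typical} for $t$ if $|\sqrt s-\sqrt t|\leqslant\sqrt L$. By Chernoff's bound and the inequality $s\log(s/t)-s+t\geqslant(\sqrt s-\sqrt t)^2$, the atypical counts have $P_t$-mass at most $2e^{-L}$. The event $\mathscr E$ that each $N_y$ is typical for $\theta_y$ therefore fails with probability at most $2Ce^{-L}$.

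\begin{lemma}\label{lem:ker}
For every scale $T$, the following hold.

\noindent(i) $D_T$ is supported in $[-w_T,w_T]$, and $\|D_T\|_1\lessapprox T^{-1/2}$.

\noindent(ii) If $Z\sim P_t$ with $t\leqslant k$, and $\varphi$ is supported in $B_T$ with $|\varphi|\leqslant1$, then
\[
\big|\E\big[(Z-t)\varphi(Z)+Z\,(D_T*\varphi)(Z)\big]\big|\lesssim k^2e^{-L}.
\]

\noindent(iii) Let $T\geqslant L^4$, and let $s$ be typical for $t$ and within distance $w_T$ of $B_T$. Then $P_t(s')\asymp P_t(s)$ whenever $|s'-s|\leqslant w_T$.
\end{lemma}

\begin{proof}
Recall that $\E[t\varphi(Z)]=\E[Z\varphi(Z-1)]$. For $T<L^4$, this shows that the expectation in (ii) is zero, and (i) is clear. Assume now that $T\geqslant L^4$, so that $w_T/(2L)\leqslant h\leqslant\sqrt{T/L^3}$.

The support of $K_T$ lies in $[-L(h-1),L(h-1)]$, which gives the first claim of (i). On $[-\pi,\pi]$, the Fourier transform $\widehat\Phi(\omega)=\big(\sin(h\omega/2)/(h\sin(\omega/2))\big)^2$ satisfies
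\[
0\leqslant\widehat\Phi\leqslant\min\{1,\pi^2/(h\omega)^2\},\qquad1-\widehat\Phi\leqslant(h\omega)^2/2.
\]
Since $0\leqslant\widehat K_T=1-(1-\widehat\Phi)^L\leqslant\min\{1,L\widehat\Phi\}$, Fourier inversion yields
\[
\|D_T\|_\infty\lesssim\int_0^\pi\omega\min\{1,L/(h\omega)^2\}\,d\omega\lessapprox h^{-2}.
\]
Hence $\|D_T\|_1\lessapprox w_T/h^2\lessapprox T^{-1/2}$.

For (ii), set $\nabla\varphi(s)=\varphi(s-1)-\varphi(s)$, so that $\|\nabla\varphi\|_1\leqslant2T$. The expectation equals
\[
t\sum_sP_t(s-1)\,\big((K_T-\iota)*\nabla\varphi\big)(s).
\]
Suppose that $t<T/4$. The convolution is bounded by $2T$, because $\|K_T-\iota\|_\infty\leqslant1$. It vanishes unless $s-1\geqslant T/2$, and such counts are atypical for $t$. This gives the bound. Suppose next that $t\geqslant T/4$. As $K_T$ is symmetric, it suffices to check that
\[
\|(K_T-\iota)*P_t\|_\infty\leqslant\sup_\omega\,(1-\widehat\Phi(\omega))^Le^{-t(1-\cos\omega)}\leqslant e^{-L}.
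\]
For $|\omega|\leqslant1/(2h)$, the first factor is at most $8^{-L}$. For larger $|\omega|$, the second is at most $\exp(-t/(2\pi^2h^2))\leqslant\exp(-L^3/(8\pi^2))$.

For (iii), each $i$ between $s$ and $s'$ satisfies $i\geqslant T/2$ and $|t-i|\lesssim\sqrt{LT}$. The ratio $P_t(i)/P_t(i-1)=t/i$ thus has logarithm $O(\sqrt{L/T})$. At most $w_T\leqslant\sqrt{T/L}$ such ratios are involved.
\end{proof}

\begin{lemma}\label{lem:score}
Let $f$ be a test with $(s+1)f_y(s)^2\leqslant1$ for all $y$ and $s$. On $\mathscr E$, outside an event of probability at most $3Le^{-L}$,
\[
|S(f)-\ip\theta f|\lessapprox\sqrt{1+\ip\theta{f^2}}.
\]
\end{lemma}

\begin{proof}
There are at most $L$ scales and $S$ is linear. It is therefore enough to prove the bound, with exceptional probability $3e^{-L}$, when $f$ is supported in one block $B_T$. Then $|f|\leqslant T^{-1/2}$ and
\[
S(f)-\ip\theta f=\sum_yX_y,\qquad X_y=(N_y-\theta_y)f_y(N_y)+N_y\,(D_T*f_y)(N_y).
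\]
Let $A$ be the nonrandom set of labels that have a typical count within distance $w_T$ of $B_T$. Let $\bar X_y=X_y\mathbf 1_{\{N_y\text{ typical}\}}$. On $\mathscr E$, the sum above equals $\sum_{y\in A}\bar X_y$. We claim that, for $y\in A$,
\begin{equation}\label{eq:mom}
\theta_y\lessapprox T,\qquad|\bar X_y|\lessapprox1,\qquad\E\bar X_y^2\lessapprox\theta_y\,\E f_y(N_y)^2.
\end{equation}
The first two bounds follow from typicality and Lemma~\ref{lem:ker}(i), since $X_y=0$ when $N_y>3T$. If $T<L^4$, then $X_y=N_yf_y(N_y-1)-\theta_yf_y(N_y)$. The Poisson identity gives $\E X_y^2\leqslant2\theta_y(2T+\theta_y)\,\E f_y(N_y)^2$, as required. If $T\geqslant L^4$, then $\theta_y\asymp T$, and typical counts satisfy $(N_y-\theta_y)^2\lessapprox T$. This handles the first term of $X_y$. For the second, Cauchy--Schwarz and Lemma~\ref{lem:ker}(i),(iii) give
\begin{align*}
\sum_{s\text{ typical}}P_{\theta_y}(s)\,s^2(D_T*f_y)(s)^2
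&\leqslant9T^2\|D_T\|_1\sum_{s'}f_y(s')^2\sum_{s\text{ typical}}P_{\theta_y}(s)\,|D_T(s-s')|\\
&\lesssim T^2\|D_T\|_1^2\,\E f_y(N_y)^2\lessapprox T\,\E f_y(N_y)^2.
\end{align*}
This proves~\eqref{eq:mom}.

We always have $|X_y|\lesssim k^2$, so Lemma~\ref{lem:ker}(ii) gives $\sum_y|\E\bar X_y|\lesssim Ck^2e^{-L}\leqslant1$. Put $V=\sum_{y\in A}\theta_yf_y(N_y)^2$. By Bernstein's inequality, $|\sum_{y\in A}\bar X_y|\lessapprox\sqrt{1+\E V}$ with probability at least $1-2e^{-L}$. The terms of $V$ are independent, nonnegative and $\lessapprox1$. Chernoff's bound thus gives $\E V\lessapprox1+V\leqslant1+\ip\theta{f^2}$ with probability at least $1-e^{-L}$.
\end{proof}

Apply Lemma~\ref{lem:score} to the at most $2(L+1)(kC)^8$ elements of $\mathscr F'$, and return to the multinomial law. If $a_0$ and $a_1$ are large enough, $\theta$ satisfies~\eqref{eq:feas} with probability at least $1-\delta/2$. We work on this event.

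Let $f\in\mathscr F$, and let $j\geqslant0$ be the least integer such that $4^j\geqslant\max_y(N_y+1)f_y(N_y)^2$. Then $j\leqslant L$, and $f^{[j]}=2^{-j}f$ at all observed counts. Since $N_y\leqslant2z_y+2L$, we also have $4^j\lessapprox1+\ip z{f^2}$. Both $z$ and $\theta$ satisfy the constraint attached to $f^{[j]}$. Hence
\begin{equation}\label{eq:both}
|\ip\xi f|\lessapprox\sqrt{4^j+\ip{\theta+z}{f^2}}\lessapprox\sqrt{1+\ip{\theta+z}{f^2}}.
\end{equation}
The same argument applies to $f^2/L$, whose square is at most $f^2$. It gives $|\ip\xi{f^2}|\lessapprox\sqrt{1+\ip{\theta+z}{f^2}}$, and therefore $\ip\theta{f^2}\lessapprox1+\ip z{f^2}$. Substituting this into~\eqref{eq:both} completes the proof.

\subsection{Proof of the upper bound in Theorem~\ref{thm:gate}}
If $p_y>0$ for a label with $\LM(y)=N_y=0$, all costs are infinite and there is nothing to prove. Otherwise, replacing $\lambda$ by $(1-1/k)\lambda+1/(2k)\in I_k$ multiplies each coordinate of $p_\lambda$ by at least $1-1/k$. It thus increases $J$ by at most $(2+\zeta)/k$, and we may assume that $\lambda\in I_k$.

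Let $f=\log(p_\lambda/p_{\hat\lambda})$ and $V=\ip z{f^2}$. On $I_k$ we have $|f|\leqslant\log(2k)$ and $|\partial_\lambda\log p_\lambda|\leqslant2k$. So $f$ is uniformly within $4/k^2$ of a test of $\mathscr F$, evaluated at the observed counts. As $\theta$ and $z$ have total mass $k$, Proposition~\ref{prop:sur} gives $|\ip\xi f|\lessapprox\sqrt{1+V}$ and $\ip\theta{f^2}\lessapprox1+V$.

The first-order condition at $\hat\lambda$ reads $\ip z{e^f-1}\leqslant k\zeta(1-w_{\rm fact}(x))(\lambda-\hat\lambda)$. With~\eqref{eq:curv} and~\eqref{eq:bias}, it yields
\begin{align*}
k\big(J(\hat\lambda)-J(\lambda)\big)&\leqslant\ip{kp-\theta}f+\ip\xi f-V/L\\
&\leqslant Lk\varepsilon+L^{O(1)}\sqrt{(1+k\varepsilon)(1+V)}-V/L\ \lessapprox\ 1+k\varepsilon .
\end{align*}
Absorbing the fluctuation into a negative quadratic term is the offset argument of \citet{lrs}. The converse is proved in Section~\ref{app:two}.

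\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
Cut each block $B_T$ into $T/w_T\lessapprox\sqrt T$ consecutive \emph{windows} of length $w_T$. For an LM interval $I$ and an integer interval $Q$, the \emph{box} $(I,Q)$ is the set $\{y\in I:N_y\in Q\}$. Let $n(I,Q)$ be its size.

\head{The good event.}
We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:equi}
n(I,Q)\lesssim\frac{|Q|}{|W|}\,n(I,W)+L
\end{equation}
for all LM intervals $I$, windows $W$ and intervals $Q\subset W$. This is trivial if $|W|=1$. Otherwise, work in the Poisson model and count only the labels that have a typical count in $W$. On $\mathscr E$, this changes neither side. By Lemma~\ref{lem:ker}(iii), the mass function of each such label is constant on $W$ up to a universal factor. Hence $\E n(I,Q)\lesssim(|Q|/|W|)\,\E n(I,W)$. By Chernoff's bounds, $n(I,Q)\lesssim\E n(I,Q)+L$ and $\E n(I,W)\lesssim n(I,W)+L$, except with probability $2e^{-L}$. A union bound and conditioning on the total prove the claim.

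From now on, assume~\eqref{eq:equi} and the event of Proposition~\ref{prop:sur}. The rest of the argument is deterministic. Every box $R$ satisfies
\begin{equation}\label{eq:box}
|\xi(R)|\lessapprox\sqrt{1+z(R)}.
\end{equation}
If $N_y\in B_T$, then~\eqref{eq:feas} gives $z_y\lessapprox T$ and $|\xi_y|\lessapprox\sqrt T$. In particular, $|\xi(R)|\lessapprox\sqrt{T|R|}$ for every box whose counts lie in $B_T$.

\head{From boxes to monotone functions.}
Put $\beta_T=L^2/\sqrt T$. Call $F\in\mathbb R^C$ \emph{regular} if there is a monotone vector $v$ with two properties. First, $|F_{y'}-F_y|\leqslant v_{y'}-v_y$ whenever $y\preceq y'$. Second, for every window $W\subset B_T$, both $|F|$ and the oscillation of $v$ are at most $\beta_T$ on $\{y:N_y\in W\}$. Write
\[
\Omega=k\Psi(k,C)=\min\{C,(Ck)^{1/4},k^{3/7}\}\geqslant1.
\]

\begin{lemma}\label{lem:reg}
Every regular $F$ satisfies $|\ip\xi F|\lessapprox\Omega+\sqrt{\Omega\,\ip z{F^2}}$.
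\end{lemma}

\begin{proof}
\emph{Step 1: one window.} Let $W\subset B_T$ contain the counts of $m\geqslant1$ labels. We show that
\begin{equation}\label{eq:win}
\Big|\sum_{y:N_y\in W}\xi_yF_y\Big|\lessapprox\sqrt m.
\end{equation}
On these labels, $F=(F+v)-v$ is a difference of two monotone functions. After subtracting a constant from $v$, both are bounded by $2\beta_T$. By integration over their level sets, it suffices to prove that $|\xi(E)|\lessapprox\sqrt{Tm}$ for every upper set $E$ of these labels under $\preceq$.

Let $\bar E$ be the set of pairs $(y,s)\in\mathscr Y\times W$ such that $\LM(y')\leqslant\LM(y)$ and $N_{y'}\leqslant s$ for some $y'\in E$. A label $y$ of the window lies in $E$ if and only if $(y,N_y)\in\bar E$. We decompose $E$ recursively, starting from the single undecided box $(\mathscr Y,W)$. Given an undecided box $(I,Q)$, cut $Q$ into its lower and upper halves $Q^-$ and $Q^+$. Cut $I$ into the LM intervals
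\[
I^+=\{y\in I:(y,\min Q^+)\in\bar E\},\qquad I^-=I\setminus I^+.
\]
The box $(I^+,Q^+)$ is contained in $E$, and we accept it. The box $(I^-,Q^-)$ is disjoint from $E$. The two other boxes remain undecided.

After $l$ rounds there are $2^l$ undecided boxes, possibly empty. Their LM intervals are disjoint and their count intervals have length $2^{-l}|W|$. By~\eqref{eq:equi}, they contain $\lesssim2^{-l}m+2^lL$ labels in all. Choose one sub-box $R$ in each of them. By Cauchy--Schwarz, as long as $2^l\leqslant2\sqrt m$,
\begin{equation}\label{eq:round}
\sum_R|\xi(R)|\lessapprox\sqrt{T\,2^l\,(2^{-l}m+2^lL)}\lessapprox\sqrt{Tm}.
\end{equation}
Stop at the first $l$ such that $2^l=|W|$ or $2^l\geqslant\sqrt m$. There are at most $L$ rounds, and~\eqref{eq:round} controls the boxes accepted in each. If $2^l=|W|$, then $E$ meets each undecided box in a box, and~\eqref{eq:round} applies once more. Otherwise, $\lessapprox\sqrt m$ labels are undecided, each with $|\xi_y|\lessapprox\sqrt T$. This proves~\eqref{eq:win}.

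\emph{Step 2: summing over windows.} Let $m_T$ be the number of labels whose count is in $B_T$. By~\eqref{eq:win}, scale $T$ contributes $\lessapprox\min\{m_T,T^{1/4}\sqrt{m_T}\}$. We have $m_T\leqslant C$, and also $m_T\leqslant2k/T$ if $T\geqslant2$ or $C\leqslant k$.

If $C\leqslant k^{5/7}$, it follows that $m_T\leqslant\sqrt{2Ck/T}$. Each scale then contributes $\lessapprox\min\{C,(Ck)^{1/4}\}=\Omega$, and the lemma is proved. If $C>k^{5/7}$, then $\Omega=k^{3/7}$. Each scale $T>k^{2/7}$ contributes $\lessapprox k^{1/2}T^{-1/4}\leqslant\Omega$. The other scales contain at most $2k^{2/7}$ count values, which we treat one by one.

\emph{Step 3: small counts.} Fix such a value $s\in B_T$, and restrict all sums to the row $\{y:N_y=s\}$. Let $Z_s=\sum z_y$ and $V_s=\sum z_yF_y^2$. On the row, $v$ is a nondecreasing function of $\LM(y)$, with values in an interval of length $\beta_T$. Cutting this interval dyadically into $2^l$ parts yields nested partitions of the row into at most $2^l$ boxes. On each nonempty box of level $l$, let $F^{(l)}$ equal one of the values that $F$ takes there. Then $|F-F^{(l)}|$ and $|F^{(l+1)}-F^{(l)}|$ are at most $2^{-l}\beta_T$.

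By~\eqref{eq:box} and Cauchy--Schwarz, any $u$ that is constant on the boxes of level $l$ satisfies
\[
\Big|\sum\xi_yu_y\Big|\lessapprox2^l\|u\|_\infty+\Big(2^l\sum z_yu_y^2\Big)^{1/2}.
\]
Let $j=\lceil\frac17\log_2k\rceil$ and $j'=\lceil\log_2k\rceil$. Apply this bound to $F^{(j)}$, and to $F^{(l+1)}-F^{(l)}$ for $j\leqslant l<j'$. The remainder $F-F^{(j')}$ contributes at most $2\beta_T$, because $\|\xi\|_1\leqslant2k$. Since $\beta_T\lessapprox(s+1)^{-1/2}$, we obtain
\[
\Big|\sum\xi_yF_y\Big|\lessapprox2^j+\sqrt{2^jV_s}+\sqrt{2^{-j}Z_s/(s+1)}.
\]
Now sum over the rows, using $2^j\asymp k^{1/7}$, $\sum_sZ_s\leqslant k$ and $\sum_s1/(s+1)\leqslant L$. By Cauchy--Schwarz, the total is
\[
\lessapprox k^{3/7}+\sqrt{k^{3/7}\ip z{F^2}}+k^{-1/14}\sqrt k .
\]
The last term equals $k^{3/7}$.
\end{proof}

\head{Comparison with the oracle.}
Put $z'=z+1/C$ and $\hat G=(k+1)\hat p$. Optimizing over the total mass shows that $\hat G$ minimizes $\sum_y(G_y-z'_y\log G_y)$ over all positive monotone vectors $G$. Define the monotone vectors
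\[
b^-_y=\max\big\{(\sqrt{N_y}-\sqrt L)_+^2,\,1/C\big\},\qquad b^+_y=(\sqrt{N_y}+\sqrt L)^2+1.
\]
They satisfy $b^-\leqslant z'\leqslant b^+$. Clipping a vector to $[b^-,b^+]$ preserves monotonicity, and it strictly lowers the objective unless it changes nothing. Thus $b^-\leqslant\hat G\leqslant b^+$.

Fix any $g\in\mathscr G$. Let $G=kg+1/C$, let $G^\circ$ be $G$ clipped to $[b^-,b^+]$, and write
\[
f=\log(G/\hat G)=f^\circ+f^\bullet,\qquad f^\circ=\log(G^\circ/\hat G),\qquad f^\bullet=\log(G/G^\circ).
\]
The entries of $G$, $G^\circ$ and $\hat G$ lie in $[1/C,k+1]$. The three log-ratios are therefore bounded by $\log(C(k+1))\leqslant L/2$.

The vector $f^\circ$ is regular, with $v=\log G^\circ+\log\hat G$. The first property is immediate. The second is clear for $T\leqslant L^2$, since then $\beta_T\geqslant L$. For $T>L^2$, the entries of $G^\circ$ and $\hat G$ on a window $W$ lie within $O(\sqrt{LT})$ of $\min W\geqslant T/2$. Their logarithms then vary by $O(\sqrt{L/T})\leqslant\beta_T$. The vector $(f^\circ)^2/(2L)$ is regular too, with the same $v$. Set $V=\ip z{(f^\circ)^2}+\ip\theta{(f^\bullet)^2}$. Applying Lemma~\ref{lem:reg} to these two vectors gives
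\begin{equation}\label{eq:fl}
|\ip\xi{f^\circ}|\lessapprox\Omega+\sqrt{\Omega V},\qquad\ip\theta{f^2}\leqslant2V+2\,|\ip\xi{(f^\circ)^2}|\lessapprox\Omega+V.
\end{equation}

The first-order condition at $\hat G$, in the direction of $G^\circ$, is $\ip{z'}{e^{f^\circ}-1}\leqslant\sum_y(G^\circ_y-\hat G_y)$. Hence
\[
\ip z{e^{f^\circ}-1}\leqslant1+\sum_y(G_y^\circ-\hat G_y).
\]
If $f^\bullet_y>0$, then $G^\circ_y=b^+_y\geqslant\theta_y$. If $f^\bullet_y<0$, then $G_y^\circ=(\sqrt{N_y}-\sqrt L)_+^2\leqslant\theta_y$. Hence
\[
\ip\theta{e^{f^\bullet}-1}\leqslant\sum_y(G_y-G^\circ_y).
\]
Add the last two displays. Since $G$ and $\hat G$ both have mass $k+1$, inequality~\eqref{eq:curv} gives
\[
\ip\theta f\leqslant1+\ip\xi{f^\circ}-V/L.
\]
Finally, $k(\ell(\hat p)-\ell(g))\leqslant1+\ip{kp}f$. Combining this with~\eqref{eq:bias} and~\eqref{eq:fl}, we get
\[
k\big(\ell(\hat p)-\ell(g)\big)\leqslant L^{O(1)}\Big(\Omega+k\varepsilon+\sqrt{(\Omega+k\varepsilon)V}\Big)-V/L\ \lessapprox\ \Omega+k\varepsilon.
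\]
This holds for all $g\in\mathscr G$ at once, which proves the first assertion. On every sample, $\hat G\geqslant1/C$ and thus $\mathrm{Reg}(\hat p)\leqslant\log(C(k+1))$. Taking $\delta=1/k$ gives the upper bound on $\mathscr R$.

\subsection{Proof of the lower bound $\Psi$ in Theorem~\ref{thm:main}}
We take $p_{Y|X}(\cdot\mid u)=q_{V|U}(\cdot\mid u)=p$ for all $u$, with $Q_U$ fixed. Then $\varepsilon(x)=0$ and the locations carry no information. We choose a prior on $p$ whose Bayes predictor is a gate, and measure how much the oracle gains by perturbing it.

\head{The prior.}
Let $M\geqslant2$, $m\geqslant1$ and $\Delta\geqslant1$ be integers such that
\begin{equation}\label{eq:par}
mM\leqslant C,\qquad m\Delta M^2\asymp k,
\end{equation}
and put $T=\Delta M$. Form $M$ levels of $m$ labels each. On level $i\in\{1,\ldots,M\}$, set $\alpha_y=\Delta(M+i)$. Then $\max\{3,T\}\leqslant\alpha_y\leqslant2T$ and $A:=\sum_y\alpha_y\asymp k$. Let $\LM=\alpha/A$ and $p\sim\mathrm{Dirichlet}(\alpha)$. Unused labels get mass zero throughout.

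Given the data, $p$ is Dirichlet with parameter $\gamma=\alpha+N$ and mean $\mu=\gamma/(A+k)$. The posterior mean minimizes the expected cross-entropy. Hence, for any $g\in\mathscr G$ depending on $(p,N)$,
\begin{equation}\label{eq:bayes}
\mathscr R(k,C,0)\geqslant\E\,[\ell(\mu)-\ell(g)].
\end{equation}

\head{A monotone perturbation.}
Fix an integer shift $\sigma$, to be chosen below. A \emph{cell} is a pair $j=(i,t)$, where $i$ is a level and $t\in\sigma+2\Delta\mathbb Z$. Define
\[
\varphi_j(y)=\mathbf 1_{\{y\text{ in level }i\}}\,(\Delta-|N_y-t|)_+,\qquad\psi_j=\varphi_j/\gamma,\qquad Z_j=\ip{p-\mu}{\psi_j}.
\]
The $\varphi_j$ have disjoint supports. For $0<\kappa\leqslant1/(2M)$, let $g$ be proportional to
\[
\gamma+\kappa M\sum_j\mathrm{sign}(Z_j)\,\varphi_j .
\]
This vector is monotone. Within a level, it is a function of the count with increments at least $1/2$. If $y\preceq y'$ lie on different levels, then $\gamma_{y'}-\gamma_y\geqslant\Delta$, while each entry is moved by at most $\Delta/2$.

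We have $g=\mu(1+\tau)/(1+\ip\mu\tau)$, where $\tau=\kappa M\sum_j\mathrm{sign}(Z_j)\psi_j$ satisfies $|\tau|\leqslant\kappa\leqslant1/4$. Since $u-u^2\leqslant\log(1+u)\leqslant u$ on this range,
\begin{equation}\label{eq:gain}
\ell(\mu)-\ell(g)\geqslant\ip{p-\mu}\tau-\kappa^2=\kappa M\sum_j|Z_j|-\kappa^2.
\end{equation}

\head{The gain in one cell.}
Let $n_j$ be the number of labels of level $i$ such that $|N_y-t|\leqslant\Delta/2$ and $N_y\leqslant4Tk/A$. Given $N$, write $p=\Gamma/\sum_y\Gamma_y$ with independent $\Gamma_y\sim\mathrm{Gamma}(\gamma_y)$. The denominator is independent of $p$. Therefore
\[
(A+k)\,\E\big[|Z_j|\,\big|\,N\big]=\E\Big[\Big|\sum_y(\Gamma_y-\gamma_y)\big(\psi_j(y)-\ip\mu{\psi_j}\big)\Big|\ \Big|\ N\Big].
\]
Each $\Gamma_y$ has kurtosis at most $9$, and so does the sum on the right. By H\"older's inequality, its mean absolute value is at least a third of its standard deviation. The levels other than $i$ have $\mu$-mass at least $A/(3(A+k))\gtrsim1$, and $\psi_j$ vanishes there. By Cauchy--Schwarz, the variance of the sum is thus
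\[
\sum_y\gamma_y\big(\psi_j(y)-\ip\mu{\psi_j}\big)^2\gtrsim\sum_y\gamma_y\psi_j(y)^2\gtrsim n_j\Delta^2/T.
\]
Since $M\Delta=T$, it follows that
\begin{equation}\label{eq:cell}
M\,\E\sum_j|Z_j|\gtrsim\frac{\sqrt T}k\,\E\sum_j\sqrt{n_j}.
\end{equation}

\head{Many cells are occupied.}
By Markov's inequality, $N_y\leqslant4Tk/A$ with probability at least $1/2$. Also, any integer lies within $\Delta/2$ of $\sigma+2\Delta\mathbb Z$ for at least half of the residues $\sigma$ modulo $2\Delta$. We may therefore fix $\sigma$ so that $\E\sum_jn_j\geqslant mM/4$.

Next, let $y\neq y'$ lie on the same level, with common parameter $\alpha_*\geqslant3$. Put $B=p_y/(p_y+p_{y'})$ and $H=N_y+N_{y'}$. Given $p$ and $H$, the count $N_y$ is binomial with parameters $H$ and $B$. Its atoms are $\lesssim((H+1)B(1-B))^{-1/2}$. Beta integrals give
\[
\E\frac1{B(1-B)}=\frac{2(2\alpha_*-1)}{\alpha_*-1}\leqslant5,\qquad
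\E\frac1{H+1}\leqslant\E\frac1{k(p_y+p_{y'})}=\frac{A-1}{k(2\alpha_*-1)}\lesssim\frac1T.
\]
By Cauchy--Schwarz, $\mathbb P(|N_y-N_{y'}|\leqslant\Delta)\lesssim\Delta/\sqrt T=\sqrt{\Delta/M}$. Consequently,
\[
\E\sum_jn_j^2\lesssim\frac{(mM)^2}\nu,\qquad\text{where }\nu=\frac{mM}{1+(m-1)\sqrt{\Delta/M}}.
\]
H\"older's inequality now yields
\[
\E\sum_j\sqrt{n_j}\geqslant\frac{(\E\sum_jn_j)^{3/2}}{(\E\sum_jn_j^2)^{1/2}}\gtrsim\sqrt{mM\nu}.
\]
Since $TmM\asymp k$, inequalities~\eqref{eq:bayes}--\eqref{eq:cell} give $\mathscr R(k,C,0)\geqslant c\kappa\sqrt{\nu/k}-\kappa^2$. Optimizing over $\kappa\leqslant1/(2M)$, we conclude that
\begin{equation}\label{eq:low}
\mathscr R(k,C,0)\gtrsim\min\{\nu/k,\,1/M^2\}.
\end{equation}

\head{Choice of parameters.}
If $C^3\leqslant8k$, take $m=1$, $M=C$ and $\Delta=\lceil k/C^2\rceil$. Then~\eqref{eq:par} holds and $\nu=C$, so~\eqref{eq:low} is of order $C/k$.

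If $C^3>8k$, let $C_0=\min\{C/2,k^{5/7}\}\geqslant k^{1/3}$, and take
\[
r=\big\lfloor(C_0^3/k)^{1/8}\big\rfloor,\qquad\Delta=\big\lfloor(k^5/C_0^7)^{1/8}\big\rfloor,\qquad M=2\Delta r^2,\qquad m=r^3.
\]
Both floors are at least $1$. We have $mM=2\Delta r^5\leqslant2C_0\leqslant C$ and $m\Delta M^2=4\Delta^3r^7\asymp k$, which is~\eqref{eq:par}. Moreover, $\nu\asymp\Delta r^3\asymp(kC_0)^{1/4}$ and $1/M^2\asymp\nu/k$. So~\eqref{eq:low} is of order $C_0^{1/4}k^{-3/4}$. In both cases, $\mathscr R(k,C,\varepsilon_0)\geqslant\mathscr R(k,C,0)\gtrsim\Psi(k,C)$.

\subsection{Proof of the remaining lower bounds in Theorems~\ref{thm:gate} and~\ref{thm:main}}\label{app:two}
We use two labels only, with $\LM=(3/4,1/4,0,\ldots,0)$ and memory labels independent of the locations. Let $t'=1/(8\sqrt k)$ and $t=t'+\sqrt{\varepsilon_0}/8\leqslant1/4$. In the first model, $p_1=\bar p_1=1/2$. In the second, $p_1=1/2+t$ and $\bar p_1=1/2+t'$. Both have $\varepsilon(x)\leqslant\varepsilon_0$.

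By Pinsker's inequality, the two laws of the retrieved pairs are within total variation $1/4$. The event $\{N_1\leqslant k/2\}$ has probability at least $1/2$ in the first model. The minimum of the two laws therefore gives it mass at least $1/4$.

In both models $p$ is ordered like $\LM$, so $p\in\mathscr G$ on every sample. The regret of any predictor is then its Kullback--Leibler divergence from $p$. The excess cost of a gate is always nonnegative. On $\{N_1\leqslant k/2\}$ it equals the same divergence, because $p$ is then one of the $p_\lambda$. By Pinsker's inequality again, the divergences of any output from the two candidates for $p$ sum to at least $t^2$. One of the two expected losses is thus at least $t^2/8\gtrsim1/k+\varepsilon_0$. This proves the converse in Theorem~\ref{thm:gate} and, together with the previous subsection, completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:hall}}
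The retrieved common labels have total $p$-mass at most $1/(2k)$, and each satisfies $p_y\leqslant p_\lambda(y)\leqslant1$. They contribute $O(k^{-1}\log k)$ to $\ell(p_\lambda)-\ell(p)$. The other common labels satisfy $p_\lambda(y)=(1-\lambda)p_y$. Since $N_{y_0}/k\to1/2$ in probability, we have, for each $\lambda\in(0,1)$,
\[
\ell(p_\lambda)-\ell(p)\stackrel{\mathbb P}{\longrightarrow}-\tfrac12\log\big(\lambda(1-\lambda)\big).
\]
These functions are convex in $\lambda$. Hence their minima tend to $\log2$ and their minimizers to $1/2$. The mass of the impossible labels is $(1-\lambda)(1/2-1/(4k^2))$, which tends to $1/4$ at the minimizer.

With probability tending to one, $N_{y_0}\geqslant3$ and every common label has count at most $2$. Then no label other than $y_0$ lies above $y_0$ for $\preceq$, and only common labels lie above a common label. As $p$ is constant on the common labels and zero on the impossible ones, it is monotone.

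\subsection{Proof of Corollary~\ref{cor:shift}}
The squared Hellinger distance is convex in each argument. Thus $\varepsilon(x)$ is at most the supremum of $\|\sqrt p-\sqrt{q_{V|U}(\cdot\mid u)}\|_2^2$ over $\|u-x\|\leqslant R_{k+1}(x)$. This squared distance is bounded by the $\ell_1$ distance, and $\|q_{V|U}(\cdot\mid u)-p_{Y|X}(\cdot\mid u)\|_1\leqslant2\rho_0$. The triangle inequality gives $\varepsilon(x)\leqslant\Lambda R_{k+1}(x)+2\rho_0$ under the first Lipschitz condition, and $\varepsilon(x)\leqslant2\Lambda^2R_{k+1}(x)^2+4\rho_0$ under the second. Both claims now follow from Theorem~\ref{thm:main}.

\end{document}
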